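\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant Step Size Stochastic Gradient Descent for Log-Linear Models\\ Is Ergodic in the Moment Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with a constant step-size $\gamma$ is usually studied through the stationary distribution of its iterates. Without regularization, this distribution may not exist. We show that the \emph{predictions} have one nonetheless. We consider log-linear models with finitely many labels and features of diameter at most $R$ in a separable Hilbert space. For i.i.d.\ data from any distribution and any $\gamma<8/R^2$, the prediction functions merge, in Ces\`aro mean, with a stationary ergodic process that does not depend on the initialization. No strong convexity, minimizer or correct specification is needed.

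We then describe this process for binary logistic regression with kernel $k$. If the model can approach the Bayes risk and $\gamma R^2\le1$, the stationary predictions are within Hellinger distance $C\gamma R^2$ of those of a Gaussian process centered at the true log-odds, with covariance $\gamma k/2$. The constant $C$ is absolute and the order is optimal. For universal kernels, we deduce the first-order bias of parameter averaging in closed form. For all small enough $\gamma$, parameter averaging is consistent if and only if the conditional probability takes no value other than $0$, $1/2$ and $1$.
\end{abstract}

\section{INTRODUCTION}

Probabilistic models are commonly trained by stochastic gradient descent (SGD) with a step-size that stays fixed for a long time. The iterates then keep moving, and what is learned is described by their long-run statistics. The standard tool is to view SGD as a homogeneous Markov chain and to integrate against its stationary distribution $\pi_\gamma$ \citep{ddb}.

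\citet{bb} used this tool to compare two ways of averaging for exponential families. They argued that, with a universal kernel, averaging the moment parameters (the predictions) always reaches the optimal predictor, and that averaging the natural parameters never does. Their argument starts from $\pi_\gamma$. In the unregularized kernel setting, however, the iterates can leave every bounded set, even for a well-specified model (Section~\ref{sec:warm}). There is then no stationary distribution on the parameter space, and the classical theory does not say whether either average has a limit.

Our aim is to find out whether constant-step-size SGD has a stationary regime when nothing confines its iterates, and to describe that regime. The answer strengthens the idea of \citet{bb}: beyond being the right quantities to average, the moment parameters are the coordinates in which SGD is ergodic.

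We make the following contributions, for i.i.d.\ data and bounded features.
\begin{itemize}
\item For log-linear models with finitely many labels, in any dimension, we prove in Section~\ref{sec:cond} an ergodic theorem for the prediction functions. It holds for every data distribution and throughout the classical range of step-sizes.
\item For binary logistic regression with a universal kernel, we show in Section~\ref{sec:nat} that both averages converge, and we identify their limits.
\item For binary models that can approach the Bayes risk, we show in Section~\ref{sec:gp} that the stationary distribution is close to a Gaussian process. The bound has optimal order and involves neither the dimension nor the curvature.
\item For binary models with a universal kernel, we compute in Section~\ref{sec:bias} the bias of parameter averaging, and we determine exactly when it vanishes for small step-sizes.
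\end{itemize}
Our convergence statements concern averages over time, and they come without a rate in the number of observations. Complete proofs are in the supplementary material.

\section{CONSTANT STEP SIZE SGD FOR LOG-LINEAR MODELS}
\label{sec:setting}

The following setting is in force throughout. The observations $(x_t,y_t)_{t\in\mathbb Z}$ are i.i.d.\ in $\X\times\Y$, where $\Y$ is finite, and $P$ is the law of $x_t$. The feature map $\Phi$ is measurable, takes values in a separable Hilbert space $\Hc$, and satisfies
\[
\|\Phi(x,y)-\Phi(x,y')\|\le R\qquad\text{for all }x,y,y'.
\]
The model is $q_\theta(y|x)\propto\exp\ip{\theta}{\Phi(x,y)}$. This covers logistic and softmax regression, conditional random fields with finitely many configurations, and their kernel versions. The data need not follow the model.

Let $f_t(\theta)=-\log q_\theta(y_t|x_t)$ and $F(\theta)=\E f_t(\theta)$. From a deterministic $\theta_0\in\Hc$, the algorithm is
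\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\gamma\nabla f_t(\theta_{t-1}),\qquad t\ge1.
\end{equation}
Each $f_t$ is convex and $L$-smooth with $L=R^2/4$. We write
\[
h=\gamma R^2
\]
and always assume $0<h<8$, which is the usual condition $\gamma<2/L$.

\section{WARM-UP: WHEN THE PARAMETERS ESCAPE}
\label{sec:warm}

Take $\Y=\{0,1\}$ and $\Phi(x,y)=y\Phi(x)$, and let $\sigma(s)=1/(1+e^{-s})$. The chain \eqref{eq:sgd} can fail to have a stationary distribution for two different reasons.

\paragraph{No minimizer.} If $\Phi\equiv1$ and $y\equiv1$, then $\theta_t\to\infty$.

\paragraph{Infinitely many noisy directions.} Let $P$ charge every point of $\X=\mathbb N$, let the vectors $\Phi(x)$ be orthonormal, and let the labels be fair coins. The model is well-specified, with minimizer $0$. An update sends one coordinate to one of two equally likely values, which are $\gamma$ apart. Given the inputs, the visited coordinates are independent, and each has modulus at least $\gamma/2$ with probability at least $1/2$. Hence $\|\theta_t\|\to\infty$ in probability from any starting point.

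\medskip
In both examples the prediction functions $\mu_t=q_{\theta_t}$ behave well. They obey a recursion of their own:
\begin{equation}\label{eq:moment}
g_t=\sum_y\mu_{t-1}(y|x_t)\Phi(x_t,y)-\Phi(x_t,y_t),\qquad
\mu_t(y|x)\propto\mu_{t-1}(y|x)\,e^{-\gamma\ip{g_t}{\Phi(x,y)}}.
\end{equation}
This recursion makes sense on the space $\mathcal M$ of \emph{all} conditional distributions of $y$ given $x$, including those that correspond to no $\theta\in\Hc$. We look for a stationary distribution there. We equip $\mathcal M$ with the distance
\[
d(\mu,\mu')^2=\int\TV\big(\mu(\cdot|x),\mu'(\cdot|x)\big)^2\,dP(x),
\]
where $\TV$ is the total variation distance.

\section{CONDITIONAL EXPONENTIAL FAMILIES}
\label{sec:cond}

\subsection{EARLIER WORK}

\paragraph{Stationary distributions.} \citet{ddb} prove ergodicity and expand the bias in $\gamma$ for strongly convex objectives on $\R^d$. Strong convexity has been relaxed to dissipativity \citep{yu} and to confining objectives with flat minima \citep{zhang}. \citet{hermer} study random nonexpansive maps under the hypothesis that an invariant measure exists. All of these results concern a stationary distribution on the parameter space, so they exclude the examples above. For least-squares in Hilbert spaces, the recursion is linear and can be analyzed directly \citep{db}.

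\paragraph{Gradients without minimizers.} For a deterministic firmly nonexpansive map, the increments converge even if there is no fixed point \citep{bruck}. Theorem~\ref{thm:erg} can be read as a stochastic counterpart for log-linear models. \citet{ajt} show that the average of the gradients tends to zero under weak conditions. This controls linear functionals of the averaged prediction, but not the distribution of the predictions.

\subsection{THE ERGODIC THEOREM}

Let $\Ent$ denote Shannon entropy.

\begin{theorem}\label{thm:erg}
In the setting of Section~\ref{sec:setting}, for any data distribution and any $\gamma<8/R^2$, the recursion \eqref{eq:moment} has a stationary solution $(\mu^\gamma_t,g^\gamma_t)_{t\in\mathbb Z}$, in which $\mu_t^\gamma$ is a fixed measurable function of the observations up to time $t$, with the following properties. Let $\pi_\gamma$ be the law of $\mu^\gamma_t$. For every $\theta_0\in\Hc$:
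\begin{enumerate}
\item[(a)] $\displaystyle\frac1n\sum_{t=0}^{n-1}\E\,d(\mu_t,\mu^\gamma_t)^2\to0$.
\item[(b)] For every bounded continuous map $\Psi$ from $\mathcal M$ to a separable Banach space,
\[
\E\Big\|\frac1n\sum_{t=0}^{n-1}\Psi(\mu_t)-\int\Psi\,d\pi_\gamma\Big\|\to0 .
\]
\item[(c)] The averaged predictions $\bar{\bar\mu}_n=\frac1n\sum_{t<n}\mu_t$ satisfy $\E\,d(\bar{\bar\mu}_n,\bar{\bar\mu}_\gamma)^2\to0$, where $\bar{\bar\mu}_\gamma=\E\mu_t^\gamma$. This limit matches the moments of the data:
\[
\E\Big[\sum_y\bar{\bar\mu}_\gamma(y|x_0)\Phi(x_0,y)-\Phi(x_0,y_0)\Big]=0 .
\]
\item[(d)] $\displaystyle\frac1n\sum_{t=0}^{n-1}\E F(\theta_t)\to\E\,\Ent\big(\mu^\gamma_{-1}(\cdot|x_0)\big)+\frac\gamma2\,\E\|g^\gamma_0\|^2$.
\end{enumerate}
\end{theorem}

Part (c) is the equation on which \citet{bb} build. Part (d) says that the test loss of the iterates exceeds their own predictive entropy by an explicit amount. Relations of this type were derived by \citet{yaida} under the hypothesis of stationarity.

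\paragraph{Idea of the proof.} The space $\mathcal M$ is compact only in a weak topology, and the nonlinear recursion does not pass to weak limits. Two steps overcome this. First, a trace inequality shows that the effect of one observation on $\theta_t$ fades in norm, however flat the objective is. Second, we use the monotonicity method of \citet{minty}. It would normally be applied with the limit of the parameters as a test point, and that limit does not exist. We use instead the conditional expectation of the averaged iterate given the last $m$ observations. The fluctuation of this test point has a limit. Its mean may diverge, but it is paired with a centered gradient and drops out.

\section{INFINITE-DIMENSIONAL LOGISTIC REGRESSION}
\label{sec:kernel}

We now take $\Y=\{0,1\}$ and $\Phi(x,y)=y\Phi(x)$, with kernel $k(x,x')=\ip{\Phi(x)}{\Phi(x')}$ and $k(x,x)\le R^2$. We write $\theta(x)=\ip{\theta}{\Phi(x)}$ and $\mu(x)=\mu(1|x)$. Let
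\[
p(x)=\mathbb P(y=1|x),\qquad w=p(1-p),\qquad \X_0=\{0<p<1\},\qquad \eta_*=\sigma^{-1}(p)\in[-\infty,\infty].
\]
The Bayes risk is $F_*=\int\Ent(p)\,dP$. The kernel is \emph{universal} if the functions $\theta(\cdot)$ are dense in $L^2(P)$. We assume no regularity of $p$, which may touch $0$ and $1$.

\subsection{THE LIMITS OF THE TWO AVERAGES}
\label{sec:nat}

The natural parameter is an unbounded function of the prediction, so Theorem~\ref{thm:erg}(b) does not cover $\bar\theta_n=\frac1n\sum_{t<n}\theta_t$.

\begin{theorem}\label{thm:nat}
Assume that $k$ is universal and $\gamma<8/R^2$. Then $\bar{\bar\mu}_\gamma=p$. The stationary log-odds $\eta_t^\gamma=\sigma^{-1}(\mu_t^\gamma)$ satisfy $\E\int_{\X_0}w|\eta_t^\gamma|\,dP<\infty$. With $\bar\eta_\gamma=\E\eta_t^\gamma$ on $\X_0$, we have, for every $\theta_0$,
\[
\E\int_{\X_0}w\,|\bar\theta_n(x)-\bar\eta_\gamma(x)|\,dP\to0,\qquad
\E F(\bar\theta_n)-F_*\to\mathcal E_\gamma:=\int_{\X_0}\KL\big(p\,\|\,\sigma(\bar\eta_\gamma)\big)\,dP .
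\]
\end{theorem}

The identity $\bar{\bar\mu}_\gamma=p$ follows from Theorem~\ref{thm:erg}(c) by the argument of \citet{bb}. The content of the theorem is the convergence of the natural parameters.

\subsection{THE STATIONARY DISTRIBUTION AS A GAUSSIAN PROCESS}
\label{sec:gp}

In a fixed finite dimension and near a nondegenerate minimum, $\pi_\gamma$ is asymptotically Gaussian as $\gamma\to0$ \citep{pflug,chen}. \citet{seo} gives a sharp rate when the mean dynamics are a strict contraction. These results work in parameter space and need a positive lower bound on the curvature. The next bound works in prediction space and needs none. Let $\Hel(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$.

\begin{theorem}\label{thm:gp}
Assume that $\inf_{\Hc}F=F_*$ and $h=\gamma R^2\le1$. One can couple $\mu\sim\pi_\gamma$ with a centered Gaussian process $\G$ of covariance $\frac\gamma2k$ so that
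\[
\Big(\E\int\Hel\big(\m\mu(x),\ \sigma(\eta_*(x)+\G(x))\big)^2\,dP(x)\Big)^{1/2}\le Ch,
\]
where $C$ is an absolute constant. If $k$ is universal, then for every coupling the left-hand side is at least
\[
\frac\gamma4\Big(\int w^2(2p-1)^2k(x,x)^2\,dP\Big)^{1/2}-Ch^2 .
\]
\end{theorem}

The condition $\inf F=F_*$ holds for every distribution when $k$ is universal. It also holds for well-specified models of any dimension. The process $\G$ has size $\sqrt\gamma$, and the error has size $\gamma$. To first order, SGD therefore samples the Gaussian process \emph{prior} of the kernel, scaled by the step-size and recentered at the truth. The covariance does not depend on the data distribution.

\subsection{WHEN AVERAGING PARAMETERS FAILS}
\label{sec:bias}

\begin{theorem}\label{thm:bias}
Assume that $k$ is universal, and let $\kappa=\int w\,|2p-1|\,k(x,x)\,dP$. There are absolute constants $C,c>0$ such that:
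\begin{enumerate}
\item[(a)] If $h\le1$, then
$\displaystyle\int_{\X_0}w\,\Big|\bar\eta_\gamma-\eta_*-\frac\gamma4(2p-1)\,k(x,x)\Big|\,dP\le Ch^{3/2}$.
\item[(b)] If $P(p\notin\{0,\frac12,1\})>0$, then $\kappa>0$, and $\mathcal E_\gamma\ge c\gamma^2\kappa^2$ for all $0<\gamma\le c\kappa^2/R^6$.
\item[(c)] If $p\in\{0,\frac12,1\}$ almost everywhere, then $\mathcal E_\gamma=0$ for all $\gamma<8/R^2$.
\end{enumerate}
\end{theorem}

For small step-sizes, this proves the claim of \citet{bb} that parameter averaging is inconsistent, and it identifies the only exceptions. The leading term of the bias always has the sign of $\eta_*$, so it is a bias towards overconfidence. In finite dimension, the corresponding term involves the inverse Hessian and a Lyapunov equation \citep{ddb}. Here it depends only on the point $x$.

This gives a simple correction. By (a) and the Lipschitz property of $\sigma$, the function
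\[
\bar\eta_\gamma(x)-\frac\gamma4\,k(x,x)\big(2\sigma(\bar\eta_\gamma(x))-1\big)
\]
is within $O(h^{3/2})$ of $\eta_*$ in $L^1(w\,dP)$. The Taylor correction of \citet{bb} stores the covariance matrix of the iterates. This one needs only the averaged iterate and $k(x,x)$.

\section{CONCLUSION}

For log-linear models with bounded features and $\gamma<2/L$, constant-step-size SGD always has a stationary regime, provided that it is observed through its predictions. For kernel logistic regression, this regime and the resulting bias have an explicit form to first order in $\gamma$.

Several questions remain. We have not proved convergence in distribution of the last iterate along all times. Theorem~\ref{thm:bias}(b) covers only small step-sizes. Our proof that SGD forgets each observation uses the log-linear form, and it does not cover general smooth convex losses or unbounded responses, such as those of Poisson regression.

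\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{NOTATION AND BASIC IDENTITIES}

We write $\|\cdot\|_2$ for the norm of $L^2(\Omega;\Hc)$, and $\Av_Na_n=\frac1N\sum_{n=0}^{N-1}a_n$. A random variable is \emph{adapted} if it is a function of the observations at times $\le0$, and \emph{predictable} if it is a function of those at times $\le-1$. Let $\E_m$ be the conditional expectation given the observations $-m,\dots,0$.

A \emph{forecast} is an adapted random probability vector $\nu$ on $\Y$. We set
\[
g[\nu]=\sum_y\nu(y)\Phi(x_0,y)-\Phi(x_0,y_0),\qquad\rho(\nu,\nu')^2=\E\,\TV(\nu,\nu')^2 .
\]
We abbreviate $q_u(\cdot|x_0)$ to $q_u$, so that $\nabla f_0(u)=g[q_u]$. Direct computation gives
\begin{align}
\KL(\nu\|q_u)&=f_0(u)-\ip{g[\nu]}{u}-\Ent(\nu),\label{eq:fy}\\
\KL(q_u\|q_{u'})&=f_0(u')-f_0(u)-\ip{\nabla f_0(u)}{u'-u}.\label{eq:breg}
\end{align}
Pinsker's inequality and the diameter bound give
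\begin{equation}\label{eq:pinsker}
\KL(\nu\|\nu')\ge2\,\TV(\nu,\nu')^2,\qquad\|g[\nu]-g[\nu']\|\le R\,\TV(\nu,\nu'),\qquad\|g[\nu]\|\le R .
\end{equation}

Let $\theta^n$ be the result of running SGD from $\theta_0$ on the observations $-n,\dots,-1$. It is predictable and has the law of $\theta_n$. Put $\nu^n=q_{\theta^n}$ and $g^n=g[\nu^n]$. By \eqref{eq:fy}, $\ip{g^n}{\theta^n}=f_0(\theta^n)-\Ent(\nu^n)$. Expanding $\|\theta_{n+1}\|^2$ and summing over $n$, we get
\begin{equation}\label{eq:energy}
\frac{\E\|\theta_N\|^2-\|\theta_0\|^2}{2\gamma N}+\Av_N\E F(\theta_n)
=\Av_N\Big[\E\,\Ent(\nu^n)+\frac\gamma2\|g^n\|_2^2\Big]\le\log|\Y|+4 .
\end{equation}
Since $F\ge0$, the averages $\Av_N\E F(\theta_n)$ are bounded and $\E\|\theta_N\|^2=O(N)$. In particular,
\begin{equation}\label{eq:meanzero}
\Av_N\E g^n=\frac{\theta_0-\E\theta_N}{\gamma N}\to0 .
\end{equation}

\section{SGD FORGETS EACH OBSERVATION}

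For $1\le s\le t$, let $\Delta_{s,t}$ be $\theta_t$ minus the iterate obtained when observation $s$ is skipped. It is classical that $\|\Delta_{s,t}\|$ does not increase with $t$ \citep{hardt}. We need it to tend to zero. The proof uses self-concordance \citep{bach} and an energy identity from the analysis of least mean squares \citep{hassibi}.

\begin{lemma}\label{lem:forget}
Let $N\to\infty$ along a sequence such that $\delta(j)=\lim\frac1N\sum_{s=1}^N\E\|\Delta_{s,s+j}\|^2$ exists for every $j\ge0$. Then $\delta(j)\downarrow0$.
\end{lemma}

\begin{proof}
In this proof, $C$ may depend on $\gamma$, $R$ and $|\Y|$. Let $c_0=2-h/4>0$ and $D_t=\gamma\nabla^2f_t(\theta_{t-1})$. The Hessian is the covariance of $\Phi(x_t,\cdot)$ under the model, so $0\preceq D_t\preceq(2-c_0)I$.

We have $\Delta_{s,s}=-\gamma g_s$ and $\Delta_{s,t}=(I-S_{s,t})\Delta_{s,t-1}$. Here $S_{s,t}$ is the average of $\gamma\nabla^2f_t$ over the segment joining the two iterates, and it obeys the same bounds as $D_t$. Thus $\|\Delta_{s,t}\|\le\gamma R$ and
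\begin{equation}\label{eq:diss}
\|\Delta_{s,t}\|^2\le\|\Delta_{s,t-1}\|^2-c_0\ip{\Delta_{s,t-1}}{S_{s,t}\Delta_{s,t-1}} .
\end{equation}
So $\delta(j)$ decreases to some limit $\delta(\infty)$. Moving $\theta$ by at most $\gamma R$ multiplies each model probability by a factor in $[e^{-h},e^h]$. Hence $e^{-h}D_t\preceq S_{s,t}\preceq e^hD_t$.

\emph{Step 1: a trace bound.} Let $B_{r,t}=(I-D_t)\cdots(I-D_{r+1})$, with $B_{t,t}=I$, and let $V_{r,t}=B_{r,t}D_r^{1/2}$. Then $\|B_{r,t}\|\le1$ and
\[
B_{r,t}B_{r,t}^*-B_{r-1,t}B_{r-1,t}^*=B_{r,t}(2D_r-D_r^2)B_{r,t}^*\succeq c_0V_{r,t}V_{r,t}^* .
\]
For $t\ge m$ and $B=B_{t-m,t}$, telescoping gives
\begin{equation}\label{eq:frame}
c_0\sum_{t-m<r\le t}V_{r,t}V_{r,t}^*\preceq I-BB^*\preceq I,\qquad I-B=\sum_{t-m<r\le t}B_{r,t}D_r .
\end{equation}
The operator $I-B$ has finite rank, and $\tr(I-BB^*)\le2\tr(I-B)$.

Let $\Pi$ be an orthogonal projection of rank $J$, and let $b_r=\max_{y,y'}\|(I-\Pi)(\Phi(x_r,y)-\Phi(x_r,y'))\|$. We have $\tr\Pi(I-B)\le2J$, and the trace norm of $D_r(I-\Pi)$ is at most $\gamma Rb_r$. Therefore $\E\tr(I-B)\le2J+\gamma Rm\,\E b_0$. By dominated convergence, $\E b_0\to0$ as $\Pi\uparrow I$. So there are numbers $\epsilon_m\to0$ such that
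\begin{equation}\label{eq:trace}
\sum_{t-m<r\le t}\E\|V_{r,t}\|^2\le m\,\epsilon_m\qquad\text{for all }t\ge m .
\end{equation}

\emph{Step 2: comparison with the linearized dynamics.} Write $S_{s,r}=D_r^{1/2}M_{s,r}D_r^{1/2}$ with $0\preceq M_{s,r}\preceq e^hI$, and put $e_{s,r}=(I-M_{s,r})D_r^{1/2}\Delta_{s,r-1}$. Then $\Delta_{s,r}=(I-D_r)\Delta_{s,r-1}+D_r^{1/2}e_{s,r}$, so
\[
\Delta_{s,t}=-\gamma B_{s,t}g_s+\sum_{s<r\le t}V_{r,t}e_{s,r}.
\]
By \eqref{eq:diss}, $\|e_{s,r}\|^2\le C(\|\Delta_{s,r-1}\|^2-\|\Delta_{s,r}\|^2)\le C$.

Let $\lambda_s=f_s(\theta_{s-1})$. Keeping only the label $y_s$ in the covariance shows that $D_s\succeq\gamma e^{-\lambda_s}g_s\otimes g_s$. Fix $T>0$. By separating the cases $\lambda_s\le T$ and $\lambda_s>T$, we get
\[
\|B_{s,t}g_s\|^2\le\gamma^{-1}e^T\|V_{s,t}\|^2+R^2\lambda_s/T .
\]
Now fix $l\le t-s$. We bound the terms with $r\le s+l$ one by one. For the other terms we use $\sum_rV_{r,t}V_{r,t}^*\preceq I/c_0$. This yields
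\[
\|\Delta_{s,t}\|^2\le C\Big(e^T\|V_{s,t}\|^2+\frac{\lambda_s}T+l\sum_{r=s+1}^{s+l}\|V_{r,t}\|^2+\|\Delta_{s,s+l}\|^2-\|\Delta_{s,t}\|^2\Big).
\]
Sum over the $s$ with $l\le t-s<m$, take expectations, average over $m\le t\le N$, and let $N\to\infty$. By \eqref{eq:trace} and \eqref{eq:energy},
\[
\frac1m\sum_{j=l}^{m-1}\delta(j)\le C\Big((e^T+l^2)\epsilon_m+\frac1T+\delta(l)-\delta(\infty)\Big).
\]
Letting $m\to\infty$, and then $T,l\to\infty$, gives $\delta(\infty)=0$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:erg}}

\subsection{BALANCED FORECASTS}

Let $g\in L^2(\Omega;\Hc)$ be adapted and centered, and let $g_{(t)}$ be its shift to time $t$. Define the predictable variables
\[
z_m=z_m[g]=-\gamma\sum_{j=1}^m\E_m\,g_{(-j)} .
\]
If a stationary parameter with increments $-\gamma g_{(t)}$ existed, $z_m$ would be its centered conditional expectation given the last $m$ observations. The sequence $(z_m)$ is a martingale, and the shift of $z_{m+1}$ by one step equals $z_m-\gamma\E_mg$. Taking squared norms gives
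\begin{equation}\label{eq:z}
2\gamma\,\E\ip{z_m}{g}=\gamma^2\|\E_mg\|_2^2-\|z_{m+1}-z_m\|_2^2 .
\end{equation}
We call $g$ \emph{balanced} if it is adapted and centered and if $\|z_{m+1}-z_m\|_2\to0$. Balanced variables form a vector space. By \eqref{eq:z}, an adapted centered $g$ is balanced if and only if
\begin{equation}\label{eq:bal}
\E\ip{z_m}{g}\to\frac\gamma2\|g\|_2^2 .
\end{equation}
A forecast $\nu$ is balanced if $g[\nu]$ is. Its \emph{defect} is then
\[
\varepsilon(\nu)=\limsup_{m\to\infty}\ \inf_{b\in\Hc}\ \E\,\KL(\nu\,\|\,q_{b+z_m}),\qquad z_m=z_m[g[\nu]] .
\]

\begin{lemma}\label{lem:comp}
Let $\nu$ and $\nu'$ be balanced forecasts with $\varepsilon(\nu)=0$.
\begin{enumerate}
\item[(i)] If $\varepsilon(\nu')=0$, then $\nu'=\nu$.
\item[(ii)] If $h\le1$, then $\E\,\KL(\nu'\|\nu)\le\frac43\varepsilon(\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=g[\nu]$ and $g'=g[\nu']$. Choose $u_m=b_m+z_m$ and $u'_m=b'_m+z'_m$ that attain the two infima up to $1/m$. By \eqref{eq:fy},
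\[
\E\big[\KL(\nu'\|q_{u_m})+\KL(\nu\|q_{u'_m})-\KL(\nu\|q_{u_m})-\KL(\nu'\|q_{u'_m})\big]=\E\ip{g-g'}{u_m-u'_m}.
\]
The vectors $b_m,b'_m$ do not contribute to the right-hand side, because $g-g'$ is centered. By \eqref{eq:bal}, this side tends to $\frac\gamma2\|g-g'\|_2^2\le\frac h2\rho(\nu,\nu')^2$. Thus
\[
\limsup_m\E\big[\KL(\nu'\|q_{u_m})+\KL(\nu\|q_{u'_m})\big]\le\varepsilon(\nu')+\tfrac h2\,\rho(\nu,\nu')^2 .
\]
Moreover $\rho(q_{u_m},\nu)\to0$. In case (i), also $\rho(q_{u'_m},\nu')\to0$. Pinsker's inequality then gives $4\rho(\nu,\nu')^2\le\frac h2\rho(\nu,\nu')^2$, and $h<8$. In case (ii), Fatou's lemma gives $\E\,\KL(\nu'\|\nu)\le\varepsilon(\nu')+\frac12\rho(\nu,\nu')^2$, and Pinsker's inequality concludes.
\end{proof}

\subsection{CONVERGENCE}

Every sequence of integers $N\to\infty$ has a subsequence along which $\Av_N\nu^n$ converges weakly in $L^2$ to a forecast $\nu$. Put $g=g[\nu]$. By a further extraction, we may assume that all the $\delta(j)$ of Lemma~\ref{lem:forget} exist, and so do the limits
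\[
\varphi=\lim\Av_N\E F(\theta_n),\quad
\mathsf e=\lim\Av_N\E\,\Ent(\nu^n),\quad
v=\lim\Av_N\rho(\nu^n,\nu)^2,\quad
v'=\lim\Av_N\|g^n-g\|_2^2 .
\]
Note that $v'\le R^2v$. We shall show that $v=0$ and that $\nu$ is balanced with zero defect.

\emph{Step 1: $\nu$ is balanced.} By \eqref{eq:meanzero}, $\E g=0$. For $n\ge m$, the iterate $\theta^n$ is the sum of $-\gamma\sum_{j=1}^mg^{n-j}_{(-j)}$ and of a variable that is independent of the observations $-m,\dots,0$. Changing the index $n$ by $j\le m$ changes an average of gradients by $O(m/N)$. Hence, for fixed $m$,
\begin{equation}\label{eq:fluct}
(\E_m-\E)\,\Av_N\theta^n=z_m\big[\Av_N(g^n-\E g^n)\big]+O(1/N)\quad\text{in }L^2 .
\end{equation}
The map $z_m[\cdot]$ is linear and bounded, so the right-hand side converges weakly to $z_m=z_m[g]$.

The projection $\E_{m+1}-\E_m$ annihilates every variable that does not depend on observation $-m-1$. So $\|(\E_{m+1}-\E_m)\theta^n\|_2\le\|\Delta_{n-m,n}\|_2$ for $n>m$. By weak lower semicontinuity, $\|z_{m+1}-z_m\|_2^2\le\delta(m)$, which tends to zero by Lemma~\ref{lem:forget}.

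\emph{Step 2: an upper bound on $\varphi$.} By Mazur's lemma, there are convex combinations $\mathcal A_i$ of the operators $\Av_N$, with $N\ge i$ in the subsequence, such that $\mathcal A_i\nu^n\to\nu$ strongly. The four limits above are unchanged when $\Av_N$ is replaced by $\mathcal A_i$. We have
\[
\E\,\Ent(\mathcal A_i\nu^n)-\mathcal A_i\E\,\Ent(\nu^n)=\mathcal A_i\E\,\KL(\nu^n\|\bar\nu_i)\ge2\mathcal A_i\rho(\nu^n,\bar\nu_i)^2,\qquad\bar\nu_i=\mathcal A_i\nu^n .
\]
Hence $\mathsf e\le\E\,\Ent(\nu)-2v$. By weak convergence, $\Av_N\|g^n\|_2^2\to\|g\|_2^2+v'$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:upper}
\varphi\le\E\,\Ent(\nu)+\frac\gamma2\|g\|_2^2+\frac\gamma2v'-2v .
\end{equation}

\emph{Step 3: a lower bound on $\varphi$.} Take the test point $u=\E_m\mathcal A_i\theta^n$. By \eqref{eq:fluct}, $u-\E u\to z_m$ in $L^2$ as $i\to\infty$. The gradient $\nabla f_0(u)$ depends only on the observations $-m,\dots,0$, so it is orthogonal to $\mathcal A_i\theta^n-u$. By \eqref{eq:breg} and \eqref{eq:pinsker},
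\[
\mathcal A_i\E f_0(\theta^n)-\E f_0(u)=\mathcal A_i\E\,\KL(q_u\|\nu^n)
\ge\frac2{R^2}\mathcal A_i\|g^n-\nabla f_0(u)\|_2^2
\ge\frac2{R^2}\mathcal A_i\|g^n-g[\bar\nu_i]\|_2^2 .
\]
The last inequality holds because the mean minimizes the quadratic deviation. The last term tends to $2v'/R^2$.

We insert this in \eqref{eq:fy}. Since $\E g=0$, we have $\E\ip gu\to\E\ip g{z_m}$. Since $\KL(\nu\|q_u)$ is $R$-Lipschitz in $u$, we may replace $u$ by $\E u+z_m$ in the limit. Thus
\[
\inf_{b\in\Hc}\E\,\KL(\nu\|q_{b+z_m})\le\varphi-\frac{2v'}{R^2}-\E\ip g{z_m}-\E\,\Ent(\nu).
\]
Let $m\to\infty$, and use \eqref{eq:bal} and \eqref{eq:upper}:
\begin{equation}\label{eq:close}
0\le\varepsilon(\nu)\le\varphi-\frac{2v'}{R^2}-\frac\gamma2\|g\|_2^2-\E\,\Ent(\nu)\le\Big(\frac h2-2\Big)\frac{v'}{R^2}-2v .
\end{equation}
As $v'\le R^2v$ and $h<8$, the right-hand side is negative unless $v=0$. Therefore $v=v'=0$, $\varepsilon(\nu)=0$, and
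\begin{equation}\label{eq:phi}
\varphi=\E\,\Ent(\nu)+\frac\gamma2\|g\|_2^2 .
\end{equation}

\emph{Step 4: conclusion.} By Lemma~\ref{lem:comp}(i), $\nu$ depends neither on the subsequence nor on $\theta_0$. So $\Av_N\rho(\nu^n,\nu)^2\to0$ and $\Av_N\E F(\theta_n)\to\varphi$ along all integers.

Each $\nu^n$ is a function of $x_0$ and of the observations before time $0$, and so is $\nu$. We can thus write $\nu=\mu^\gamma_{-1}(\cdot|x_0)$ for a predictable random element $\mu^\gamma_{-1}$ of $\mathcal M$, and define $\mu_t^\gamma$ by shifting. Then $\E\,d(\mu_n,\mu_n^\gamma)^2=\rho(\nu^n,\nu)^2$, which proves (a). Equation \eqref{eq:phi} proves (d).

One step of \eqref{eq:moment} with a fresh observation is Lipschitz in mean square for $d$, because it tilts the probabilities by factors whose ratios are at most $e^h$. Passing to the limit with (a) shows that $\mu^\gamma$ solves \eqref{eq:moment}. The process $\mu^\gamma$ is a function of an i.i.d.\ sequence, so it is ergodic. By (a), $q_{\theta^n}\to\mu^\gamma_{-1}$ in probability along a set of integers of density one. Hence $\Av_N\E\|\Psi(\mu_n)-\Psi(\mu_n^\gamma)\|\to0$, and the mean ergodic theorem gives (b). Part (c) follows from (b), applied to the inclusion of $\mathcal M$ in $L^2(P;\R^\Y)$, and from $\E g=0$. \qed

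\section{PROOF OF THEOREM \ref{thm:nat}}

From now on $\mu=\mu^\gamma_{-1}$, $\eta=\sigma^{-1}(\mu)$, $\nu=\mu(x_0)$ and $g=(\nu-y_0)\Phi(x_0)$. Since $\E g=0$, the function $\E\mu-p$ is orthogonal in $L^2(P)$ to every $\theta(\cdot)$. By universality, $\E\mu=p$. In particular $\mu=p$ almost surely outside $\X_0$.

Let $\ell(x,s)=\log(1+e^s)-p(x)s$. It is convex in $s$ and satisfies $\ell(x,s)\ge w(x)|s|$, and $F(\theta)=\int\ell(x,\theta(x))\,dP$. We extend it by continuity to $s=\pm\infty$, so that $\ell(x,\eta(x))=0$ outside $\X_0$. By Theorem~\ref{thm:erg}(a) and Fatou's lemma,
\[
\Lambda:=\E\int\ell(x,\eta(x))\,dP\le\varphi .
\]
This proves the integrability claim. We next show that $\Lambda=\varphi$, so that no loss escapes to infinity.

For almost every $x\in\X_0$, the variable $\eta(x)$ is integrable, and \eqref{eq:moment} reads $\eta^\gamma_t(x)=\eta^\gamma_{t-1}(x)-\gamma\ip{g^\gamma_t}{\Phi(x)}$. Therefore
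\begin{equation}\label{eq:mart}
\E_m\eta(x)=\bar\eta_\gamma(x)+z_m(x).
\end{equation}
It follows that
\[
\E\ip{z_m}g=\int_{\X_0}c_m\,dP,\qquad c_m(x)=\E\big[(\E_m\eta(x))(\mu(x)-p(x))\big].
\]
By martingale convergence, $c_m(x)$ tends to
\[
c(x)=\E\big[\eta(x)(\mu(x)-p(x))\big]=\E\,\ell(x,\eta(x))-\E\,\Ent(\mu(x)).
\]
For all $s$ we have $s(\mu-p)\le\ell(x,s)$. Jensen's inequality then gives the integrable upper bound $c_m(x)\le\E\,\ell(x,\eta(x))$. By \eqref{eq:bal} and the reverse Fatou lemma,
\[
\frac\gamma2\|g\|_2^2\le\int_{\X_0}c\,dP=\Lambda-\E\,\Ent(\nu).
\]
With \eqref{eq:phi}, this forces $\Lambda=\varphi$. Since $\E\mu=p$, we also obtain
\begin{equation}\label{eq:J}
\E\int_{\X_0}(\eta-\eta_*)(\mu-p)\,dP=\frac\gamma2\|g\|_2^2 .
\end{equation}

Dominated convergence gives $\Av_N\E\int(\ell(x,\eta)-\ell(x,\theta^n))_+\,dP\to0$. Since $\Lambda=\varphi$, Scheff\'e's argument yields
\begin{equation}\label{eq:scheffe}
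\Av_N\E\int|\ell(x,\theta^n(x))-\ell(x,\eta(x))|\,dP\to0 .
\end{equation}
Take $n$ uniform on $\{0,\dots,N-1\}$. The variables $w|\theta^n-\eta|\le\ell(x,\theta^n)+\ell(x,\eta)$ are then uniformly integrable on $\Omega\times\X_0$, and they tend to zero in measure. So they tend to zero in $L^1$. The mean ergodic theorem for $(\eta_t^\gamma)$ gives the convergence of $\bar\theta_n$.

Finally, $0\le\ell(x,\bar\theta_N(x))\le\Av_N\ell(x,\theta_n(x))$. By \eqref{eq:scheffe} and the ergodic theorem, this upper bound converges in $L^1(\Omega\times\X)$, and its limit vanishes outside $\X_0$. Hence $\E F(\bar\theta_N)\to\int_{\X_0}\ell(x,\bar\eta_\gamma)\,dP=F_*+\mathcal E_\gamma$. \qed

\section{PROOF OF THEOREM \ref{thm:gp}}

In this section and the next, $\lesssim$ and $O(\cdot)$ hide absolute constants. Here $h\le1$. A subscript $t$ on $\Phi$, $p$, $w$ or $k$ denotes evaluation at $x_t$, with $k_t=k(x_t,x_t)$. Since $|\sigma''|\le\sigma'$, we have on $\X_0$
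\begin{equation}\label{eq:taylor}
we^{-|s|}\le\sigma'(\eta_*+s)\le we^{|s|},\qquad|\sigma(\eta_*+s)-p-ws|\le ws^2e^{|s|}.
\end{equation}

We identify $\Hc$ with a subspace of $\ell^2$ through an orthonormal basis. Some of our random sequences $v=(v_i)$ are not in $\ell^2$, but satisfy $\E(\sum_iu_iv_i)^2\le\mathrm{const}\cdot\|u\|^2$. For these, $v(x)=\sum_iv_i\Phi_i(x)$ is defined as a limit in $L^2(\Omega\times\X)$.

Suppose that such a $v$ is predictable and that its shift by one step is $v-\gamma b\Phi_0$, with $b\in L^2$. Equating second moments in each coordinate and summing over the coordinates gives
\begin{equation}\label{eq:coord}
2\,\E[b\,v(x_0)]=\gamma\,\E[b^2k_0].
\end{equation}

\subsection{AN EXACTLY GAUSSIAN AUXILIARY CHAIN}

To apply Lemma~\ref{lem:comp} we need a balanced forecast with values in $[0,1]$, and the linearization of SGD does not provide one. We construct one from a chain with resampled labels. The construction is in the spirit of the demon algorithm of \citet{creutz} and of the walk of \citet{liu}.

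Let $\xi_{t-1}$ have i.i.d.\ $N(0,\gamma)$ coordinates and be independent of $(x_t,y_t)$. Draw
\[
\hat y_t\sim\mathrm{Bernoulli}\Big(\sigma\big(\eta_*(x_t)+\xi_{t-1}(x_t)+\gamma k_t(y_t-\tfrac12)\big)\Big),\qquad
\xi_t=\xi_{t-1}-\gamma(\hat y_t-y_t)\Phi_t .
\]
We claim that, given $x_t$, the pair $(\xi_t,\hat y_t)$ has the same law as $(\xi_{t-1},y_t)$. This is clear if $x_t\notin\X_0$ or $k_t=0$. Otherwise, let $S=\xi_{t-1}(x_t)+\gamma k_ty_t$. The density of $(S,y_t)$ is proportional to $\exp\big(-(S-\gamma k_ty)^2/(2\gamma k_t)+\eta_*y\big)$, so
\[
\mathbb P(y_t=1\,|\,S,x_t)=\sigma(\eta_*+S-\gamma k_t/2).
\]
The update resamples the label from this conditional law and keeps $S$ fixed. It does not change the component of $\xi_{t-1}$ orthogonal to $\Phi_t$, which is independent of $(S,y_t)$. This proves the claim.

Take the two-sided stationary version of this chain. Let $\zeta$ and $\nu'$ be the conditional expectations of $\xi_{-1}$ and $\hat y_0$ given all the observations. Then $\zeta$ is predictable and $\nu'$ is a forecast with $\E[\nu'|x_0]=p_0$. The shift of $\zeta$ is $\zeta-\gamma g'$, where $g'=(\nu'-y_0)\Phi_0$ is centered. Hence $z'_m:=z_m[g']=\E_m\zeta$. By \eqref{eq:coord},
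\[
\E\ip{z'_m}{g'}\to\E[\zeta(x_0)(\nu'-y_0)]=\frac\gamma2\|g'\|_2^2,
\]
so $\nu'$ is balanced.

For fixed $x$, the variables $\zeta(x)$ and $z'_m(x)$ are conditional expectations of a centered Gaussian of variance at most $h$. Their moments and exponential moments are thus bounded by those of $N(0,h)$. By \eqref{eq:taylor} and Jensen's inequality,
\begin{equation}\label{eq:r}
\nu'=p_0+w_0\big(\zeta(x_0)+r\big),\qquad\E[r^4\,|\,x_0]\lesssim h^4,
\end{equation}
where we set $r=0$ when $x_0\notin\X_0$.

\paragraph{The defect of $\nu'$.} Write $z=z'_m(x_0)$, which is bounded for fixed $m$. By \eqref{eq:taylor}, $\sigma(\eta_*+z)=p_0+w_0(z+r_m)$ with $\E r_m^4\lesssim h^4$. Bounding $\KL$ by the $\chi^2$ divergence gives
\[
\KL\big(\nu'\,\|\,\sigma(\eta_*+z)\big)\le w_0\,e^{|z|}\big(\zeta(x_0)-z+r-r_m\big)^2 .
\]
As $z\to\zeta(x_0)$ in $L^4$, the expectation has limit superior $O(h^2)$ when $m\to\infty$.

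We must still replace $\eta_*$ by some $b\in\Hc$. Put $s=\sigma(b(x_0))$. Using $\E[\nu'|x_0]=p_0$, we find
\[
\E\,\KL\big(\nu'\|\sigma(b(x_0)+z)\big)-\E\,\KL\big(\nu'\|\sigma(\eta_*+z)\big)
=F(b)-F_*+\E\log\frac{1-s+se^z}{1-p_0+p_0e^z}.
\]
When $F(b)\to F_*$, we have $s\to p_0$ in probability, and the right-hand side tends to zero. So $\varepsilon(\nu')\lesssim h^2$, and Lemma~\ref{lem:comp}(ii) gives
\begin{equation}\label{eq:klsmall}
\E\,\KL(\nu'\|\nu)\lesssim h^2 .
\end{equation}

Let $A(s)=2\arcsin\sqrt s$. The quantity $|A(a)-A(b)|$ is comparable to $\Hel(a,b)$ up to absolute constants, and $\Hel^2\le\KL$. We also have
\begin{equation}\label{eq:angle}
A(p+ws)-A(p)=\sqrt w\,\big(s+O(s^2)\big)\qquad\text{whenever }p+ws\in[0,1].
\end{equation}
For $|s|\le\frac12$ this is Taylor's formula. For $|s|>\frac12$ it follows from $\Hel(p+ws,p)^2\le ws^2$. Combining \eqref{eq:r}, \eqref{eq:klsmall} and \eqref{eq:angle}, we obtain
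\begin{equation}\label{eq:main}
\E\int\big(A(\mu)-A(p)-\sqrt w\,\zeta\big)^2dP\lesssim h^2 .
\end{equation}

\subsection{LINEARIZATION}

For $s<0$, define
\[
u_s=\gamma\,(I-\gamma w_{-1}\Phi_{-1}\otimes\Phi_{-1})\cdots(I-\gamma w_{s+1}\Phi_{s+1}\otimes\Phi_{s+1})\,\Phi_s .
\]
These vectors depend only on the inputs, and $\|u_s\|\le\gamma R$. The telescoping argument of \eqref{eq:frame} gives
\[
\Sigma:=\sum_{s<0}w_s\,u_s\otimes u_s\preceq a^2I,\qquad a^2=\frac\gamma{2-h/4}.
\]
So $\tilde\zeta=\sum_{s<0}(y_s-p_s)u_s$ is well defined coordinatewise. Its covariance given the inputs is $\Sigma$, and its shift is $\tilde\zeta-\gamma(w_0\tilde\zeta(x_0)+p_0-y_0)\Phi_0$.

Apply \eqref{eq:coord} to $\zeta-\tilde\zeta$. With $e=\zeta(x_0)-\tilde\zeta(x_0)$, it gives
\[
2\,\E[w_0\,e(e+r)]=\gamma\,\E[k_0w_0^2(e+r)^2]\le\tfrac14\E[w_0(e+r)^2].
\]
By the Cauchy--Schwarz inequality, $\E[w_0(e+r)^2]\le(8/7)^2\,\E[w_0r^2]$. Therefore
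\begin{equation}\label{eq:lin}
\E\int w\,(\zeta-\tilde\zeta)^2\,dP\lesssim h^2 .
\end{equation}

Let $K=\E[w_0\Phi_0\otimes\Phi_0]$, so that $\tr K\le R^2/4$. Applying \eqref{eq:coord} to $\tilde\zeta$ gives $2\,\E\tr(K\Sigma)\ge\gamma\tr K$. Hence
\begin{equation}\label{eq:cov}
0\le\E\tr K(a^2I-\Sigma)\le(a^2-\gamma/2)\tr K\lesssim h^2 .
\end{equation}
Since $\E\tilde\zeta(x)^2\le a^2k(x,x)$ for every $x$, equations \eqref{eq:lin} and \eqref{eq:cov} imply
\begin{equation}\label{eq:var}
\int w\,\Big|\E\zeta(x)^2-\frac\gamma2k(x,x)\Big|\,dP\lesssim h^{3/2}.
\end{equation}

\subsection{A WEIGHTED CENTRAL LIMIT THEOREM}

For a positive semidefinite $K$, let $W_K$ be the quadratic Wasserstein distance for the seminorm $\|K^{1/2}\cdot\|$. The next proof adapts the method of \citet{bonis} to this seminorm.

\begin{lemma}\label{lem:clt}
Let $X=\sum_s(y_s-p_s)u_s$ be a finite sum in $\R^D$, where the $y_s$ are independent $\mathrm{Bernoulli}(p_s)$ variables and the $u_s$ are deterministic. Let $w_s=p_s(1-p_s)$. Assume that $\|u_s\|\le\beta$ and $\Sigma=\sum_sw_su_su_s^\top\preceq I$. Then
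\[
W_K\big(X,N(0,I)\big)^2\lesssim\beta^2\tr K+\tr K(I-\Sigma).
\]
\end{lemma}

\begin{proof}
Take independent $G_0\sim N(0,I-\Sigma)$ and $G\sim N(0,I)$, and put $Y_\tau=X+G_0+\sqrt\tau\,G$. The variable $Y_\tau/\sqrt{1+\tau}$ tends to $G$ as $\tau\to\infty$. At $\tau=\beta^2$, its squared distance to $X$ is already bounded as in the statement. It remains to bound the length of the path for $\tau\ge\beta^2$.

Let $S=\E[G|Y_\tau]/\sqrt\tau$. Gaussian integration by parts gives $\E[G_0|Y_\tau]=(I-\Sigma)S$. The conditional expectation of $\frac d{d\tau}(Y_\tau/\sqrt{1+\tau})$ given $Y_\tau$ is therefore
\[
\frac{Z_\tau}{2(1+\tau)^{3/2}},\qquad Z_\tau=\Sigma S-\E[X|Y_\tau].
\]
This is a velocity field for the path of laws. The Wasserstein length of a path is at most the integral of the $L^2$ norm of its velocity field \citep[Theorem~8.3.1]{ags}. We apply this fact to the image of the path under $K^{1/2}$.

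Let $\delta_s=y_s-y'_s$, where $y'_s$ is an independent copy of $y_s$. For bounded $\psi$, exchangeability gives
\[
\E[(y_s-p_s)\psi(Y_\tau)]=\tfrac12\E\big[\delta_s\big(\psi(Y_\tau)-\psi(Y_\tau-\delta_su_s)\big)\big].
\]
Absorbing the translation into $G$, we get
\[
\E[X|Y_\tau]=\E\Big[\sum_s\frac{\delta_su_s}2\Big(1-\exp\Big(-\frac{\delta_s\ip{u_s}G}{\sqrt\tau}-\frac{\delta_s^2\|u_s\|^2}{2\tau}\Big)\Big)\,\Big|\,Y_\tau\Big].
\]
Expand the exponential in Hermite polynomials of $G$. By Jensen's inequality and orthogonality,
\[
\E\|K^{1/2}Z_\tau\|^2\le\sum_{j\ge1}\frac{\E\|T_j\|^2}{j!\,\tau^j},\qquad
T_j=\sum_sc_{s,j}\,(K^{1/2}u_s)\otimes u_s^{\otimes j},
\]
where $c_{s,1}=\delta_s^2/2-w_s$ and $c_{s,j}=\delta_s^{j+1}/2$ for $j\ge2$.

The $c_{s,j}$ are independent in $s$, with variance at most $w_s$. So $\E\|T_j-\E T_j\|^2\le\beta^{2j}\tr K$. The mean of $c_{s,j}$ is zero unless $j\ge3$ is odd, in which case it is $w_s$. For such $j$,
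\[
\|\E T_j\|^2=\sum_{s,s'}w_sw_{s'}\ip{u_s}{Ku_{s'}}\ip{u_s}{u_{s'}}^j\le\beta^{2j-2}\tr K .
\]
To see the inequality, note that the matrix $(\sqrt{w_sw_{s'}}\ip{u_s}{u_{s'}})$ has norm at most one. Its entrywise product with $(\ip{u_s}{u_{s'}}^{j-1})$ has norm at most $\beta^{2j-2}$, by Schur's inequality. It is paired with a positive semidefinite matrix of trace $\tr K\Sigma\le\tr K$.

For $\tau\ge\beta^2$ we conclude that $\E\|K^{1/2}Z_\tau\|^2\lesssim(\beta^2/\tau+\beta^4/\tau^3)\tr K$. The length is thus at most a constant times
\[
\sqrt{\tr K}\int_{\beta^2}^\infty\Big(\frac\beta{\sqrt\tau}+\frac{\beta^2}{\tau^{3/2}}\Big)\frac{d\tau}{(1+\tau)^{3/2}}\le4\beta\sqrt{\tr K}.\qedhere
\]
\end{proof}

\subsection{END OF THE PROOF}

Condition on the inputs and apply Lemma~\ref{lem:clt} to $\tilde\zeta/a$, with $\beta=\sqrt{2h}$. We first truncate to finitely many terms and coordinates. The truncations converge in $L^2$ as random elements of $L^2(w\,dP)$, where the squared norm of $\theta(\cdot)$ is $\ip\theta{K\theta}$. Averaging over the inputs and using \eqref{eq:cov}, we find that $\tilde\zeta$ is within squared Wasserstein distance $O(a^2h\tr K+h^2)=O(h^2)$ of the centered Gaussian process with covariance $a^2k$. Replacing $a^2$ by $\gamma/2$ costs $(a-\sqrt{\gamma/2})^2\tr K\lesssim h^3$.

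By \eqref{eq:lin} and the gluing lemma, we can therefore realize $\G$ jointly with the observations so that $\E\int w(\zeta-\G)^2\,dP\lesssim h^2$. By \eqref{eq:taylor} and \eqref{eq:angle},
\[
\E\int\big(A(\sigma(\eta_*+\G))-A(p)-\sqrt w\,\G\big)^2dP\lesssim h^2 .
\]
Together with \eqref{eq:main}, these two bounds prove the upper bound.

For the lower bound, we have $\E\mu=p$. A fourth-order Taylor expansion gives
\[
\E\,\sigma(\eta_*+\G)=p+\frac\gamma4\,w(1-2p)\,k(x,x)+O(h^2).
\]
The claim follows from $\Hel(a,b)\ge|a-b|$ and Jensen's inequality. \qed

\section{PROOF OF THEOREM \ref{thm:bias}}

A universal kernel satisfies $\inf F=F_*$, because truncations of $\eta_*$ can be approximated in $L^2(P)$. The estimates of the previous section therefore apply when $h\le1$.

\paragraph{Part (a).} All integrals are over $\X_0$. Let $\delta=\eta-\eta_*$, $J=\delta(\mu-p)\ge0$ and $U=A(\mu)-A(p)$. The bound \eqref{eq:main} does not control rare large values of $\delta$. We control them with the identity \eqref{eq:J}.

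Since $(A\circ\sigma)'=\sqrt{\sigma'}$, the Cauchy--Schwarz inequality gives $J\ge U^2$. By \eqref{eq:J}, $\E\int J\,dP\le h/2$. We also have $(\mu-p)^2\le J/4$ and $\|g\|_2^2=\E\int k(x,x)(w+(\mu-p)^2)\,dP$. Using \eqref{eq:J} again,
\[
\E\int J\,dP\le\frac\gamma2\tr K+\frac{h^2}{16}.
\]
By \eqref{eq:main}, $\E\int|U^2-w\zeta^2|\,dP\lesssim h^{3/2}$. With \eqref{eq:var}, this gives $\E\int U^2\,dP\ge\frac\gamma2\tr K-O(h^{3/2})$. So the nonnegative function $J-U^2$ has mean $O(h^{3/2})$, and
\begin{equation}\label{eq:Jzeta}
\E\int|J-w\zeta^2|\,dP\lesssim h^{3/2}.
\end{equation}

Next we use two elementary bounds:
\[
\big|w\delta-(\mu-p)-(p-\tfrac12)J\big|\lesssim J\min(1,|\delta|),\qquad w\min(1,\delta^2)\lesssim J .
\]
For $|\delta|\le1$, they follow from $\mu-p=w\delta+w(\frac12-p)\delta^2+O(w|\delta|^3)$ and $J\ge w\delta^2/e$. For $|\delta|>1$, they follow from $|\mu-p|\ge(1-e^{-1})w$ and $|\mu-p|\le J$. By \eqref{eq:Jzeta} and the Cauchy--Schwarz inequality,
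\[
\E\int J\min(1,|\delta|)\,dP\lesssim h^{3/2}+\Big(\E\int w\zeta^4\,dP\Big)^{1/2}\Big(\E\int J\,dP\Big)^{1/2}\lesssim h^{3/2}.
\]
Take expectations in the first elementary bound, and use $\E\mu=p$, \eqref{eq:Jzeta} and \eqref{eq:var}. Up to errors $O(h^{3/2})$ in $L^1(P)$, we get
\[
w\,\E\delta\approx(p-\tfrac12)\,\E J\approx(p-\tfrac12)\,\frac\gamma2\,w\,k(x,x).
\]
This is (a).

\paragraph{Part (b).} Universality implies that $k(x,x)>0$ almost everywhere, so $\kappa>0$. Also $\kappa\le R^2/4$, so the condition on $\gamma$ implies $h\le1$. Let $b=\bar\eta_\gamma-\eta_*$. For $c$ small enough, (a) gives $\int w|b|\,dP\ge\gamma\kappa/8$.

By \eqref{eq:taylor}, $\KL(p\|\sigma(\eta_*+b))\ge w\,\psi(|b|)$, where $\psi(s)=e^{-s}+s-1$. This function is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. Since $\int w\,dP\le1$, Jensen's inequality gives $\mathcal E_\gamma\ge\psi(\gamma\kappa/8)\gtrsim\gamma^2\kappa^2$.

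\paragraph{Part (c).} Here $h<8$ is arbitrary, and $p=\frac12$ on $\X_0$. Let $\iota$ flip every label $y_t$ with $x_t\in\X_0$. This map preserves the law of the observations, and it commutes with the shift and with $\E_m$. Define $\nu'=1-\nu\circ\iota$ if $x_0\in\X_0$, and $\nu'=p(x_0)$ otherwise. Since $g=0$ when $x_0\notin\X_0$, we have $g[\nu']=-g\circ\iota$. So $\nu'$ is balanced, with $z'_m=-z_m\circ\iota$.

The function equal to $-\bar\eta_\gamma$ on $\X_0$ and to $(2p-1)j$ elsewhere is integrable, because $w=\frac14$ on $\X_0$. Choose $b_j\in\Hc$ within $1/j$ of it in $L^1(P)$. The map $s\mapsto\KL(\nu'\|\sigma(s))$ is $1$-Lipschitz and $z'_m$ is bounded. Using \eqref{eq:mart}, we obtain
\[
\lim_{j\to\infty}\E\,\KL(\nu'\|q_{b_j+z'_m})=\E\int_{\X_0}\KL\big(\mu\,\|\,\sigma(\E_m\eta)\big)\,dP\le\E\int_{\X_0}|\eta-\E_m\eta|\,dP .
\]
The right-hand side tends to zero as $m\to\infty$. Hence $\varepsilon(\nu')=0$, and $\nu'=\nu$ by Lemma~\ref{lem:comp}(i). This means that $\eta=-\eta\circ\iota$ on $\X_0$. Therefore $\bar\eta_\gamma=0=\eta_*$ on $\X_0$, and $\mathcal E_\gamma=0$. \qed

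\end{document}
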